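\documentclass[11pt,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\proj}{proj}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{A Short Proof of Glivenko--Cantelli for $f$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Lim defined $f$-divergence over rays by projecting a Radon--Nikodym derivative onto the nonincreasing functions, and gave a Glivenko--Cantelli theorem for it. We give a short proof, in which two perturbations of the projection replace their step-function approximations, quadratic programs, and limiting arguments. We also remove the boundedness assumption on which their proof relies, and find exactly for which $f$ and which distributions the divergence of the empirical measure from its target tends to zero almost surely. It does so for all distributions if and only if $\int_1^\infty t^{-2}\log^+ f(t)\,\d t<\infty$. This covers the Kullback--Leibler, Hellinger, and $\chi^2$ divergences, whereas an exponential $f$ gives a counterexample.
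\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Glivenko--Cantelli theorem \cite{Glivenko, Cantelli} is the basic guarantee that a distribution on the line can be recovered from a sample. It measures the error by the Kolmogorov--Smirnov distance, whereas much of statistics and machine learning compares distributions by $f$-divergences. Wang and Lim \cite{WL} recently carried the theorem over to $f$-divergences. The purpose of this article is to give a short proof of their result and to determine its exact range of validity.

We first recall the classical statement. Throughout, $\nu$ is a Borel probability measure on $\mathbb{R}$, the random variables $X_1,X_2,\dots$ are independent with distribution $\nu$, and $\nu_n\coloneqq\frac1n\sum_{i=1}^n\delta_{X_i}$ is the \emph{empirical measure}. The class $\cR$ of \emph{rays} consists of $\varnothing$, $\mathbb{R}$, and all intervals $(-\infty,a)$ and $(-\infty,a]$. The one-sided Kolmogorov--Smirnov distance is
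\[
K(\mu,\nu)\coloneqq\sup_{A\in\cR}\,\bigl(\mu(A)-\nu(A)\bigr).
\]

\begin{theorem}[Glivenko--Cantelli]\label{thm:GC}
Almost surely, $K(\nu_n,\nu)\to0$ and $K(\nu,\nu_n)\to0$.
\end{theorem}

Let $f:[0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$, and let $\proj_{G(\cR)}$ be the metric projection of $L^2(\nu)$ onto the cone $G(\cR)$ of nonincreasing functions. The \emph{$f$-divergence over rays} of \cite[Definition~3.12]{WL} is
\begin{equation}\label{eq:WL}
\D_f^\cR(\mu\Vert\nu)=\int f\Bigl(\proj_{G(\cR)}\frac{\d\mu}{\d\nu}\Bigr)\,\d\nu .
\end{equation}
Wang and Lim show that it equals $K(\mu,\nu)$ when $f(t)=\lvert t-1\rvert/2$. Their main result \cite[Theorems~5.2 and 5.4]{WL} is that, almost surely,
\begin{equation}\label{eq:main}
\D_f^\cR(\nu_n\Vert\nu)\to0\qquad\text{and}\qquad\D_f^\cR(\nu\Vert\nu_n)\to0 .
\end{equation}
Two hypotheses are implicit in those statements. The Radon--Nikodym derivatives must exist, by the convention of \cite[Section~2.3]{WL}. They must also be bounded uniformly in $n$, as the proofs go through \cite[Propositions~5.1 and 5.3]{WL}, where this is assumed.

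The proof in \cite{WL}, the only one known to us, is long because it reaches the projection by approximation. It passes to step functions, proves by a six-case analysis that the projection preserves order, applies the Karush--Kuhn--Tucker conditions to a quadratic program, and then follows the level sets of the projection to the limit.

\begin{question}\label{ques}
Can \eqref{eq:main} be obtained (a) directly from the minimizing property of the projection; and (b) without the boundedness assumption?
\end{question}

The answer to (a) is yes. A nonincreasing function stays nonincreasing if we raise it on a ray, or if we slightly lower the part of it above a given level. In Section~\ref{sec:rays} we will see that these two perturbations give all that we need to know about the projection. Convexity then bounds $\D_f^\cR$ by a multiple of $K$ when the derivative is bounded (Section~\ref{sec:prop}), and the theorem of Wang and Lim follows for every $f$ (Theorems~\ref{thm:I} and \ref{thm:II}). No result of \cite{WL} is used. At little extra cost the argument also dispenses with absolute continuity, so that $\D_f^\cR(\nu_n\Vert\nu)$ makes sense for every $\nu$.

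Part (b) matters because the boundedness assumption holds only for finitely supported $\nu$. For the second limit in \eqref{eq:main} the answer is yes. For the first it depends on $f$ and $\nu$: read without the boundedness assumption, \cite[Theorem~5.2]{WL} is false, as Example~\ref{ex:counter} shows. We will prove it in every case in which it is true. Theorem~\ref{thm:III} gives a necessary and sufficient condition, again with a short proof, and Section~\ref{sec:growth} turns this into a growth condition on $f$. Classes other than rays are treated in Section~\ref{sec:VC}.

Several of our ingredients are old. The projection in \eqref{eq:WL} is Brunk's conditional expectation given a $\sigma$-lattice \cite{Brunk}, which Johansen \cite{Johansen} studied as a Radon--Nikodym derivative. Theorem~\ref{thm:RN} and the perturbation method behind it are standard in isotonic regression \cite[Chapter~1]{RWD}, and Corollary~\ref{cor:KS} is a relative of Marshall's lemma \cite{Marshall}. Our use of convexity is that of the reverse Pinsker inequalities in \cite{SV, Binette}. For part (a), our contribution is to see that these suffice.

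We have not found the criterion of Theorem~\ref{thm:III} in the literature. For $\nu$ uniform on $[0,1]$, the quantity $\D_f^\cR(\nu_n\Vert\nu)$ is an integral functional of the Grenander estimator \cite{Grenander}. Its limit distribution was studied by Groeneboom and Pyke \cite{GP} for quadratic $f$ and by Mukherjee and Sen \cite{MS} for smooth $f$, and our identity \eqref{eq:level} is \cite[Lemma~4.1]{MS} in that case. Shashiashvili \cite{Shashiashvili} bounds a weighted square error of the same estimator by the Kolmogorov--Smirnov distance. Lastly, treating the extreme observations by the strong law and the converse by Borel--Cantelli is the pattern of the weighted Glivenko--Cantelli theorem of Lai and Wellner; see \cite{Wellner}.

\section{Notations and conventions}

\subsection{Functions}
Let $\cF$ be the set of convex $f:[0,\infty)\to\mathbb{R}$ with $f(1)=0$. Strict convexity at $1$, which is assumed in \cite{WL}, will not be needed. For $f\in\cF$ the slope $f(t)/(t-1)$ is nondecreasing in $t\ne1$. So for any $c>1$,
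\begin{equation}\label{eq:chord}
\lvert f(t)\rvert\le L_c\lvert t-1\rvert\quad\text{on }[0,c],\qquad L_c\coloneqq\max\Bigl\{\lvert f(0)\rvert,\frac{\lvert f(c)\rvert}{c-1}\Bigr\}.
\end{equation}
We call $f$ \emph{normalized} if $f>0$ on $(1,\infty)$. This can always be arranged by adding a multiple of $t-1$. A normalized $f$ is bounded below, both $f(t)$ and $f(t)/t$ increase on $[1,\infty)$, and the restriction of $f$ to $[1,\infty)$ has an inverse $f^{-1}:[0,\infty)\to[1,\infty)$. We write $t_+=\max\{t,0\}$ and $\log^+t=\log\max\{t,1\}$.

\subsection{Sequences}
Besides Theorem~\ref{thm:GC}, we use two facts about nonnegative i.i.d.\ random variables $Y_1,Y_2,\dots$. If $\mathbb{E}Y_1<\infty$, their averages tend to $\mathbb{E}Y_1$ almost surely, by the strong law of large numbers. If $\mathbb{E}Y_1=\infty$, then $\sum_nP(Y_n>kn)=\infty$ for every $k\in\mathbb{N}$, and the second Borel--Cantelli lemma gives
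\begin{equation}\label{eq:BC}
\limsup_{n\to\infty}Y_n/n=\infty\quad\text{almost surely.}
\end{equation}

\subsection{Measures}
The letter $\mu$ denotes a second Borel probability measure on $\mathbb{R}$. We set $F(x)\coloneqq\nu((-\infty,x])$ and recall that
\begin{equation}\label{eq:unif}
P\bigl(F(X_i)\le u\bigr)\le u\quad\text{for all }u\in[0,1],
\end{equation}
with equality if $\nu$ has no atoms. Discarding a null event, we assume that $F(X_i)>0$ for all $i$.

\section{Derivatives and $f$-divergence over rays}\label{sec:rays}

Expanding the square in the definition of the projection removes all mention of $\d\mu/\d\nu$, as is usual in least squares density estimation.

\begin{definition}[Derivative over rays]\label{def:rho}
A \emph{derivative over rays} of $\mu$ with respect to $\nu$ is a minimizer $\rho$ of
\[
Q(h)\coloneqq\int h^2\,\d\nu-2\int h\,\d\mu
\]
among the nonincreasing $h:\mathbb{R}\to[-\infty,\infty]$ that lie in $L^2(\nu)\cap L^1(\mu)$.
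\end{definition}

By strict convexity of the square, any two minimizers agree $\nu$-almost everywhere. In the setting of \eqref{eq:WL} we have $g=\d\mu/\d\nu\in L^2(\nu)$, so $L^2(\nu)\subseteq L^1(\mu)$ and $Q(h)=\int(h-g)^2\,\d\nu-\int g^2\,\d\nu$. There $\rho$ is precisely $\proj_{G(\cR)}g$. The next result takes the place of the development in \cite[Section~3]{WL}.

\begin{theorem}[Two perturbations]\label{thm:RN}
Let $\rho$ be a derivative over rays of $\mu$ with respect to $\nu$. Then
\begin{equation}\label{eq:ray}
\mu(A)\le\int_A\rho\,\d\nu\quad\text{for all }A\in\cR,\text{ with equality if }A=\{\rho>t\},\ t\in\mathbb{R}.
\end{equation}
Consequently $\rho$ is a probability density with respect to $\nu$, and for every Borel $\varphi:\mathbb{R}\to[0,\infty)$,
\begin{equation}\label{eq:level}
\int\varphi(\rho)\,\d\mu=\int\varphi(\rho)\,\rho\,\d\nu .
\end{equation}
\end{theorem}

\begin{proof}
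If $u$ is bounded and $\rho+u$ is nonincreasing, then $Q(\rho+su)\ge Q(\rho)$ for $s\in[0,1]$. Differentiating at $s=0$ gives
\[
\int u\,\d\mu\le\int u\rho\,\d\nu .
\]
The choice $u=\1_A$ gives the inequality in \eqref{eq:ray}. The choice $u=-\min\{(\rho-t)_+,\varepsilon\}$ with $\varepsilon>0$ is also allowed, since then $\rho+u=\max\{\min\{\rho,t\},\rho-\varepsilon\}$. As $\varepsilon\downarrow0$ we have $u/\varepsilon\to-\1_{\{\rho>t\}}$ boundedly, which gives the opposite inequality for the ray $\{\rho>t\}$.

The images of $\mu$ and $\rho\,\d\nu$ under $\rho$ are thus finite signed measures on $\mathbb{R}$ that agree on every $(t,\infty)$, so they are equal. In particular $\int\rho\,\d\nu=1$ and $\int_{\{\rho<0\}}\rho\,\d\nu=\mu(\{\rho<0\})\ge0$, whence $\rho\ge0$ $\nu$-almost everywhere. Integrating $\varphi$ against the common image gives \eqref{eq:level}.
\end{proof}

We may therefore extend \eqref{eq:WL} as follows.

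\begin{definition}[$f$-divergence over rays]\label{def:D}
If $f\in\cF$ and $\mu$ has a derivative over rays $\rho$ with respect to $\nu$, then $\D_f^\cR(\mu\Vert\nu)\coloneqq\int f(\rho)\,\d\nu$.
\end{definition}

The case $f(t)=\lvert t-1\rvert/2$ recovers \cite[Theorem~3.15]{WL}.

\begin{corollary}[Kolmogorov--Smirnov identity]\label{cor:KS}
With $\rho$ as above, $\frac12\int\lvert\rho-1\rvert\,\d\nu=K(\mu,\nu)$.
\end{corollary}

\begin{proof}
By \eqref{eq:ray}, every ray $A$ satisfies $\mu(A)-\nu(A)\le\int_A(\rho-1)\,\d\nu\le\int(\rho-1)_+\,\d\nu$, with equality throughout for $A=\{\rho>1\}$. The last integral equals $\frac12\int\lvert\rho-1\rvert\,\d\nu$ because $\int\rho\,\d\nu=1$.
\end{proof}

\section{Two properties of the $f$-divergences over rays}\label{sec:prop}

Since $\int\rho\,\d\nu=1$, adding a multiple of $t-1$ to $f$ does not change $\D_f^\cR$. So we may normalize $f$ whenever it is convenient. The following bound links every $f$ to Theorem~\ref{thm:GC}.

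\begin{proposition}[Reverse Pinsker over rays]\label{prop:pinsker}
Let $f\in\cF$, $c>1$, and let $\rho$ be a derivative over rays of $\mu$ with respect to $\nu$. Then
\[
0\le\D_f^\cR(\mu\Vert\nu)\le2L_cK(\mu,\nu)+\int_{\{\rho>c\}}f(\rho)\,\d\nu .
\]
The last term vanishes if $\mu(A)\le c\,\nu(A)$ for all $A\in\cR$.
\end{proposition}

\begin{proof}
The lower bound is Jensen's inequality. For the upper bound, apply \eqref{eq:chord} on $\{\rho\le c\}$ and use Corollary~\ref{cor:KS}. Under the final hypothesis, \eqref{eq:ray} with $A=\{\rho>c\}$ gives $\int_A(\rho-c)\,\d\nu=\mu(A)-c\,\nu(A)\le0$, so $\nu(A)=0$.
\end{proof}

In the setting of \cite{WL} the derivative over rays exists because it is a projection. To reach arbitrary $\nu$ we check its existence directly.

\begin{proposition}[Existence]\label{prop:exist}
Let $x_1<\dots<x_m$ be the distinct values among $X_1,\dots,X_n$. Then
\begin{enumerate}[\upshape (a)]
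\item\label{it:a} $\D_f^\cR(\nu_n\Vert\nu)$ is always defined;
\item\label{it:b} $\D_f^\cR(\nu\Vert\nu_n)$ is defined if and only if $\nu((-\infty,x_1))=0$, and in particular whenever $\nu\ll\nu_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $x_0=-\infty$ and $x_{m+1}=\infty$. In \ref{it:a}, $Q(h)$ does not increase if we replace $h$ by the step function equal to $h(x_j)_+$ on each $(x_{j-1},x_j]$ and to $0$ on $(x_m,\infty)$. On such step functions, $Q$ is continuous in the values $b_1\ge\dots\ge b_m\ge0$ and is at least $F(x_1)b_1^2-2b_1$. So it attains its minimum.

In \ref{it:b}, necessity is \eqref{eq:ray} with $A=(-\infty,x_1)$. For sufficiency, replace $h$ by the step function equal to $b_j=h(x_j)$ on each $[x_j,x_{j+1})$ and to $b_1$ on $(-\infty,x_1)$. Again $Q$ does not increase, and now $Q\ge b^2/n-2b$ with $b=\max_j\lvert b_j\rvert$. So the minimum is attained.
\end{proof}

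\section{Glivenko--Cantelli theorems for $f$-divergence}\label{sec:GC}

We begin with the two limits in \eqref{eq:main} as they are established in \cite{WL}. The second needs no boundedness assumption.

\begin{theorem}[Glivenko--Cantelli for $f$-divergence I]\label{thm:I}
Let $f\in\cF$. Almost surely, if the derivatives $\d\nu_n/\d\nu$ exist and are bounded uniformly in $n$, then $\D_f^\cR(\nu_n\Vert\nu)\to0$.
\end{theorem}

\begin{proof}
Let $c>1$ be a bound. Then $0\le\D_f^\cR(\nu_n\Vert\nu)\le2L_cK(\nu_n,\nu)\to0$ by Proposition~\ref{prop:pinsker} and Theorem~\ref{thm:GC}.
\end{proof}

\begin{theorem}[Glivenko--Cantelli for $f$-divergence II]\label{thm:II}
Let $f\in\cF$. Almost surely, if $\D_f^\cR(\nu\Vert\nu_n)$ is defined for some $n$, then it is defined for all larger $n$ and tends to $0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exist}\ref{it:b}, some observation $a$ has $\nu((-\infty,a))=0$, and the divergence is defined from then on. By Theorem~\ref{thm:GC}, eventually $\nu_n((-\infty,a])\ge F(a)/2>0$. A ray is either $\nu$-null or contains $(-\infty,a]$, so $\nu(A)\le c\,\nu_n(A)$ for all $A\in\cR$, with $c=2/F(a)$. Proposition~\ref{prop:pinsker} now gives $0\le\D_f^\cR(\nu\Vert\nu_n)\le2L_cK(\nu,\nu_n)\to0$.
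\end{proof}

This completes the proof of the theorem of Wang and Lim; the symmetrized version \cite[Corollary~5.5]{WL} is the conjunction of the two statements.

To drop boundedness from Theorem~\ref{thm:I} we must control the last term in Proposition~\ref{prop:pinsker}. The idea is that \eqref{eq:level} writes this term as a sample average, and monotonicity bounds each summand by means of the term itself. For normalized $f$, define on $\{F>0\}$
\[
\tau\coloneqq f^{-1}(1/F),\qquad w\coloneqq\frac{f(\tau)}{\tau}=\frac1{F\tau}.
\]

\begin{theorem}[Glivenko--Cantelli for $f$-divergence III]\label{thm:III}
Let $f\in\cF$ be normalized and let $\nu$ be any Borel probability measure.
\begin{enumerate}[\upshape (a)]
\item\label{it:conv} If $\int w\,\d\nu<\infty$, then $\D_f^\cR(\nu_n\Vert\nu)\to0$ almost surely.
\item\label{it:div} If $\int w\,\d\nu=\infty$, then $\limsup_{n\to\infty}\D_f^\cR(\nu_n\Vert\nu)=\infty$ almost surely.
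\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho_n$ be a derivative over rays of $\nu_n$ with respect to $\nu$.

For \ref{it:conv}, fix an integer $c\ge2$. By \eqref{eq:level}, with $\varphi(t)=f(t)/t$ for $t>c$ and $\varphi(t)=0$ otherwise,
\[
T_n\coloneqq\int_{\{\rho_n>c\}}f(\rho_n)\,\d\nu=\frac1n\sum_{i\le n:\ \rho_n(X_i)>c}\frac{f(\rho_n(X_i))}{\rho_n(X_i)}<\infty .
\]
Consider one summand, with $x=X_i$ and $s=\rho_n(x)>c$. Since $\rho_n\ge s$ on $(-\infty,x]$,
\[
sF(x)\le1\qquad\text{and}\qquad f(s)F(x)\le T_n .
\]
The first inequality gives $F(x)<1/c$. If $s>\tau(x)$, the second gives $f(s)/s\le T_nw(x)$. If $s\le\tau(x)$, then $f(s)/s\le w(x)$ because $f(t)/t$ increases. Summing and dividing by $\max\{1,T_n\}$, we get
\[
\min\{1,T_n\}\le\frac1n\sum_{i=1}^nw(X_i)\1_{\{F(X_i)<1/c\}}\longrightarrow\varepsilon_c\coloneqq\int_{\{F<1/c\}}w\,\d\nu
\]
almost surely, by the strong law. By dominated convergence, $\varepsilon_c\to0$ as $c\to\infty$. Once $\varepsilon_c<1$ we have $\limsup_nT_n\le\varepsilon_c$, and hence $\limsup_n\D_f^\cR(\nu_n\Vert\nu)\le\varepsilon_c$ almost surely by Proposition~\ref{prop:pinsker} and Theorem~\ref{thm:GC}. Let $c\to\infty$.

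For \ref{it:div}, set $\lambda_n=w(X_n)/n$, so that $\limsup_n\lambda_n=\infty$ almost surely by \eqref{eq:BC}. Suppose $\lambda_n\ge1$, and let $x=X_n$ and $A=(-\infty,x]$. As $\nu_n(A)\ge1/n$, it follows from \eqref{eq:ray} that the $\nu$-average of $\rho_n$ over $A$ is at least $1/(nF(x))=\lambda_n\tau(x)$. By Jensen's inequality,
\[
\int_Af(\rho_n)\,\d\nu\ge F(x)f\bigl(\lambda_n\tau(x)\bigr)\ge\lambda_nF(x)f\bigl(\tau(x)\bigr)=\lambda_n .
\]
Hence $\D_f^\cR(\nu_n\Vert\nu)\ge\lambda_n+\inf f$, and $\inf f$ is finite.
\end{proof}

\section{Growth of $f$}\label{sec:growth}

Theorem~\ref{thm:III} is needed as soon as $\nu$ has infinite support. Indeed, if $\nu$ is not discrete, then almost surely some $X_n$ is not an atom, and $\d\nu_n/\d\nu$ does not exist. If $\nu$ is discrete with infinitely many atoms, then $Y_n=1/\nu(\{X_n\})$ has infinite mean, and $(\d\nu_n/\d\nu)(X_n)\ge Y_n/n$ is unbounded by \eqref{eq:BC}. We now identify the $f$ that work for all $\nu$.

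\begin{corollary}[Distribution-free criterion]\label{cor:J}
Let $f\in\cF$ and
\[
J(f)\coloneqq\int_1^\infty\frac{\log^+f(t)}{t^2}\,\d t .
\]
If $J(f)<\infty$, then $\D_f^\cR(\nu_n\Vert\nu)\to0$ almost surely for every $\nu$. If $J(f)=\infty$, then almost surely $\limsup_n\D_f^\cR(\nu_n\Vert\nu)=\infty$, both for every atomless $\nu$ and for $\nu=\sum_{k\ge1}2^{-k}\delta_{-k}$.
\end{corollary}

\begin{proof}
Normalizing $f$ does not affect the finiteness of $J(f)$. We then have $w=\omega\circ F$ for the decreasing function $\omega(u)=1/(uf^{-1}(1/u))$ on $(0,1]$. By \eqref{eq:unif} and Tonelli's theorem,
\[
\int w\,\d\nu\le\int_0^1\omega(u)\,\d u=\int_0^1\frac1u\int_{f^{-1}(1/u)}^\infty\frac{\d t}{t^2}\,\d u=J(f),
\]
with equality for atomless $\nu$. For the discrete $\nu$ in the statement, $F(-k)=2^{1-k}$ and
\[
J(f)=\sum_{k\ge1}\int_{2^{-k}}^{2^{1-k}}\omega(u)\,\d u\le\sum_{k\ge1}\frac{\log2}{f^{-1}(2^{k-1})}=2\log2\int w\,\d\nu .
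\]
Now apply Theorem~\ref{thm:III}.
\end{proof}

Every $f$ of polynomial growth has $J(f)<\infty$. This includes the total variation, Kullback--Leibler, Hellinger, $\chi^2$, Le~Cam, and Jensen--Shannon divergences. Exponential growth is too fast.

\begin{example}[Failure without boundedness]\label{ex:counter}
Let $f(t)=2^{t-1}-1$ and $\nu=\sum_{k\ge1}2^{-k}\delta_{-k}$. Then $f$ is strictly convex, and each $\d\nu_n/\d\nu$ exists and lies in $L^2(\nu)$. So $\D_f^\cR(\nu_n\Vert\nu)$ is given by the original formula \eqref{eq:WL}. As $J(f)=\infty$, this sequence is almost surely unbounded.
\end{example}

The weak law, on the other hand, needs no condition at all.

\begin{proposition}[Convergence in probability]
For every $f\in\cF$ and every $\nu$, we have $\D_f^\cR(\nu_n\Vert\nu)\to0$ in probability.
\end{proposition}

\begin{proof}
We use a crude form of Daniels' bound \cite{Daniels}. Let $c>e$. If a ray $A$ has $\nu_n(A)=k/n>c\,\nu(A)$, then $k\ge1$, and $k$ of the observations satisfy $F(X_i)<k/(cn)$. By \eqref{eq:unif}, the probability that such a ray exists is at most
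\[
\sum_{k=1}^n\binom nk\Bigl(\frac k{cn}\Bigr)^k\le\sum_{k\ge1}\Bigl(\frac ec\Bigr)^k=\frac e{c-e}.
\]
If there is none, then $\D_f^\cR(\nu_n\Vert\nu)\le2L_cK(\nu_n,\nu)$ by Proposition~\ref{prop:pinsker}. Let $n\to\infty$ and then $c\to\infty$.
\end{proof}

\section{Vapnik--Chervonenkis classes}\label{sec:VC}

For a class $\cC$ of Borel sets containing $\varnothing$ and $\mathbb{R}$, let $G(\cC)$ be the set of $h\in L^2(\nu)$ with $\{h>t\}\in\cC$ for all $t\in\mathbb{R}$. In \cite[Definition~6.1]{WL}, $\cC$ is called a \emph{pre-Glivenko--Cantelli class} if $G(\cC)$ is a closed convex cone for every $\nu$ and the Kolmogorov--Smirnov identity holds over $\cC$. The divergence $\D_f^\cC$ is then given by \eqref{eq:WL} with $\cC$ for $\cR$. Our proof shows that the second requirement follows from the first.

\begin{theorem}[General classes]\label{thm:VC}
Suppose $G(\cC)$ is a closed convex cone and $\d\mu/\d\nu\in L^2(\nu)$. Then Theorem~\ref{thm:RN}, Corollary~\ref{cor:KS}, and Proposition~\ref{prop:pinsker} hold for $\rho=\proj_{G(\cC)}\d\mu/\d\nu$, with $\cR$ replaced by $\cC$ throughout, including in the definition of $K$.
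\end{theorem}

\begin{proof}
Those proofs use only that $\{\rho>t\}\in\cC$ and that both perturbations of $\rho$ stay in the convex set $G(\cC)$. The first does because $\1_A\in G(\cC)$ for $A\in\cC$ and $G(\cC)$ is a convex cone. The second has the form $\psi\circ\rho$ with $\psi:\mathbb{R}\to\mathbb{R}$ continuous, nondecreasing, and onto, so each set $\{\psi\circ\rho>r\}$ equals some $\{\rho>r'\}\in\cC$.
\end{proof}

In particular, if $\d\mu/\d\nu\le c$ with $c>1$, then
\[
0\le\D_f^\cC(\mu\Vert\nu)\le2L_c\sup_{A\in\cC}\,\bigl(\mu(A)-\nu(A)\bigr).
\]
Suppose that $\sup_{A\in\cC}\lvert\nu_n(A)-\nu(A)\rvert\to0$ almost surely, as is the case for suitably measurable classes of finite \textsc{vc}-dimension \cite{VC}. For a pre-Glivenko--Cantelli class it follows that each of $\D_f^\cC(\nu_n\Vert\nu)$ and $\D_f^\cC(\nu\Vert\nu_n)$ tends to zero almost surely when the corresponding derivatives are uniformly bounded. This is \cite[Theorem~6.4]{WL}, under the hypotheses that its proof uses.

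\section{Conclusion}

The Glivenko--Cantelli theorem for $f$-divergence rests on the first-order condition \eqref{eq:ray} of a least squares problem. Where the derivative over rays is bounded, this condition and convexity reduce the theorem to the classical one. The derivative can be large only in the left tail of $\nu$, and the single integral $\int w\,\d\nu$ decides whether that tail matters.

\end{document}
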